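\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathfrak{R}_T}
\newcommand{\sreg}{\overline{\mathfrak{R}}_T}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tv}{\tilde v}
\newcommand{\eps}{\epsilon}

\title{MNL Bandits Under Risk Criteria\\ Without the Lipschitz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xi, Tao and Zhou obtained regret $\tO(\sqrt{NT})$ for MNL bandits with $N$ products under every risk criterion that is quasiconvex, bounded and one-sided Lipschitz. The third condition excludes value-at-risk. We determine what can be achieved without it. The worst-case regret becomes linear, so we perturb the preference parameters once by Gaussian noise of a small standard deviation $\sigma$. For assortments of size at most $K$ and horizons beyond a polynomial in $N/\sigma$, we prove that the minimax regret over bounded quasiconvex criteria is then
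\[
\widetilde\Theta\Big(\min\{K,\sqrt N\}\,\sqrt{KT}\big/\sigma\Big).
\]
Thus square-root regret needs no continuity at all. However, even at $\sigma\asymp1/\sqrt{\ln N}$, the rate $\sqrt{NT}$ survives only up to $K\approx N^{1/3}$. We also give a criterion on which the original algorithm has linear regret for a time exponential in $K$.
\end{abstract}

\section{Introduction}

A retailer who chooses which products to display may care about a threshold rather than an average. It may ask, for instance, for the largest profit that a fixed fraction of its visitors will generate. This is a value-at-risk (VaR) objective. Such an objective has cliffs: an arbitrarily small change in customer preferences can make the best assortment worthless.

\citet{XTZ} developed a theory of assortment learning for general risk criteria under the multinomial logit (MNL) model. Eight of the nine criteria that they tabulate meet their assumptions. VaR is the exception, because it violates their Lipschitz condition. Their main structural lemma uses only quasiconvexity, which VaR does satisfy. This raises the question of how much of their theorem follows from quasiconvexity and boundedness alone.

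An adversary who can place the preferences arbitrarily close to a cliff forces linear regret. That example disappears under a slight perturbation of the preferences. We therefore study perturbed instances, and we show that the Lipschitz condition remains worth a polynomial factor there when assortments are large.

\section{Problem Formulation}

Product $i\in[N]$ has a known profit $r_i\in(0,1]$ and an unknown preference parameter $v_i\in[0,1]$. Write $v(S)=\sum_{i\in S}v_i$. At each of $T\ge2$ steps the seller serves a set $S_t\subseteq[N]$ with $|S_t|\le K$. The customer buys $i\in S_t$ with probability $v_i/(1+v(S_t))$ and otherwise buys nothing, for a profit of $0$. The seller observes the choice.

Let $F(S,v)$ be the law of the profit, and let $\mathcal D[0,1]$ be the set of laws on $[0,1]$. For a known criterion $U:\mathcal D[0,1]\to\R$, put
\[
\OPT(v)=\max_{|S|\le K}U(F(S,v)),\qquad
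\reg(v)=\E\sum_{t=1}^T\big[\OPT(v)-U(F(S_t,v))\big].
\]
This is the model of \citet{XTZ}.

Now let an adversary choose $U$, the profits and a center $u\in[0,1]^N$. Nature draws $v=u+\sigma g$ once, where $g$ is a standard Gaussian vector and $0<\sigma\le1$. The \emph{smoothed regret} is
\[
\sreg=\E_v\big[\reg(v)\,\mathbb I\{v\in[0,1]^N\}\big].
\]
The indicator discards draws outside the model. In our lower bound these have small probability.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\tO$ hides powers of $L=\ln(NT)$. We write $\one$ for the all-ones vector, $e_j$ for a coordinate vector, and $\varphi,\bar\Phi$ for the standard normal density and upper tail. We use $\bar\Phi(t)\ge\varphi(t)/(2t)$ for $t\ge1$.

\section{Related Work and Our Contribution}

For expected revenue, \citet{AAGZ} proved regret $\tO(\sqrt{NT})$, and \citet{CW} proved $\Omega(\sqrt{NT})$ for $K\le N/4$. The closest work to ours is the extension of that upper bound to risk criteria by \citet{XTZ}. We know of no earlier guarantee for MNL bandits that covers all bounded quasiconvex criteria.

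In multi-armed bandits, \citet{CMZ} treat VaR under conditions on the arm distributions near the quantile, and \citet{Chang} analyzes Thompson sampling for continuous risk functionals. In combinatorial bandits, \citet{CWY} require monotonicity and bounded smoothness. The recent bounds of \citet{ZN} for monotone problems concern expectations of bounded rewards, which are continuous in the unknown distributions.

Smoothed analysis is due to \citet{ST}; \citet{KMRWW} applied it to the contexts of a bandit problem. Our lower bound adapts the random DNF of \citet{Tal}, whose convex Gaussian counterpart appears in \citet{Naz}. Our upper bound adapts the isolation argument of \citet{MVV} and \citet{BV}. It also uses a Gaussian version of the fact that a DNF of width $K$ has total influence $O(K)$ \citep{Bop}.

\paragraph{Our Contribution}
Let $H=\min\{K,\sqrt N\}$.
\begin{itemize}
\item We construct a bounded quasiconvex criterion on which every policy has smoothed regret $\Omega(H\sqrt{KT}/\sigma)$, even if it knows $u$ and $\sigma$ (Theorem~\ref{thm:lower}).
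\item We match this up to logarithms for every bounded quasiconvex criterion, including VaR, with policies that know neither $u$ nor $\sigma$ (Theorems~\ref{thm:small} and~\ref{thm:large}). For $K\le\sqrt N$ the bounds match once $T\ge CKN^2/\sigma^2$. For larger $K$ they match beyond a larger polynomial.
\item We show that the algorithm \texttt{RiskAwareUCB} of \citet{XTZ} has no such guarantee (Proposition~\ref{prop:ucb}).
\end{itemize}
Take $\sigma\asymp1/\sqrt{\ln N}$ and let $T$ be a sufficiently large power of $N$. Up to logarithms, the minimax smoothed regret is then $K^{3/2}\sqrt T$ for $K\le\sqrt N$. It passes $\sqrt{NT}$ at $K=N^{1/3}$ and reaches $N\sqrt T$ at $K=N$.

\section{Assumptions}

We keep the first two assumptions of \citet{XTZ}, with the second rescaled.

\begin{assumption}[Quasiconvexity]\label{a:qc}
Every sublevel set of $U$ is closed under mixtures.
\end{assumption}

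\begin{assumption}[Boundedness]\label{a:bd}
$U$ takes values in $[0,1]$.
\end{assumption}

We drop their third assumption, which bounds $U(F(S,v'))-U(F(S,v))$ by a constant times $(v'(S)-v(S))/(1+v(S))$ for $v'\ge v$.

As they observe, $F(S,\cdot)$ maps a convex combination of two vectors to a mixture of the two corresponding laws. Hence $x\mapsto U(F(S,x))$ is quasiconvex on $\R_+^N$.

Our constructions use a converse. Let $G:\R_+^N\to[0,1]$ be quasiconvex and let the profits be distinct. If $F(\{0\})>0$, define $x_i(F)=F(\{r_i\})/F(\{0\})$ and $U(F)=G(x(F))$. Otherwise define $U(F)=1$. The map $x(\cdot)$ sends mixtures to convex combinations, so $U$ satisfies both assumptions. Moreover,
\begin{equation}\label{eq:lift}
U(F(S,v))=G(v_S),
\end{equation}
where $v_S$ is $v$ with the coordinates outside $S$ set to zero.

\section{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $N\ge4$, $2\le K\le N$, $\sigma\le c/\sqrt{\ln N}$ and $T\ge CK(N+HK)^2/\sigma^2$. Take $u=\frac12\one$ and any distinct profits. There is a criterion satisfying Assumptions~\ref{a:qc} and~\ref{a:bd} under which every policy has
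\[
\sreg\ge c\,H\sqrt{KT}/\sigma.
\]
\end{theorem}

The proof combines two effects. First, a large assortment rarely produces a no-purchase, so it reveals the common scale of the parameters only to accuracy $\sqrt{K/T}$. Second, there is a convex score that moves at speed $H$ under a change of scale, yet fluctuates by only $O(\sigma)$ under the perturbation. We place a staircase on this short range of scores. We begin with the score.

\begin{lemma}\label{lem:score}
There are absolute constants $B_0,p>0$ with the following property. For every $k\ge1$, some family $\mathcal Q$ of $k$-subsets of a $k^2$-element set satisfies
\[
\PP\Big(k<\max_{Q\in\mathcal Q}g(Q)\le k+B_0\Big)\ge p.
\]
\end{lemma}

\begin{proof}
Put $t=\sqrt k$, $q=\bar\Phi(t)$ and $m=\lceil1/q\rceil$. Arrange the elements in a $k\times k$ grid. Draw $m$ independent sets, each consisting of an independent uniform element from every row. Let $Z$ count the draws with $g(Q)>k$. Then $1\le\E Z\le2$.

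Two draws share $l\sim\mathrm{Bin}(k,1/k)$ elements, and their normalized sums have correlation $\varrho=l/k$. We claim that, given $l$, both sums exceed $k$ with probability at most $Cq^2e^{2l}$. If $\varrho\le1/2$, bound the convex quadratic in the bivariate normal density below by its tangent plane at $(t,t)$. Integration gives the bound
\[
\frac{(1+\varrho)^2}{2\pi t^2\sqrt{1-\varrho^2}}\,e^{-t^2/(1+\varrho)}
\le Ct^{-2}e^{-t^2+l}\le Cq^2e^{l}.
\]
If $\varrho>1/2$, the probability is at most $q$, and $1/q\le Ce^k\le Ce^{2l}$. This proves the claim.

Since $\E e^{2l}\le e^{e^2}$, we get $\E Z^2\le C$. Hence $\PP(Z>0)\ge(\E Z)^2/\E Z^2\ge2p$ for an absolute $p>0$. The maximum exceeds $k+B_0$ with probability at most $m\bar\Phi(t+B_0/t)\le2e^{-B_0}$, which is at most $p$ for large $B_0$. The assertion therefore holds on average over the family, and so for some family.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
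\emph{The criterion.} Let
\[
K'=\min\{K,\lfloor N/2\rfloor\},\qquad k=\min\{K'-1,\lfloor\sqrt{N/2}\rfloor\}.
\]
Then $K'\ge\max\{2,K/3\}$ and $cH\le k\le H$. Set aside products $1$ and $2$, another $k^2$ products carrying the family of Lemma~\ref{lem:score}, and a further set $P$ of $K'-1-k$ products. This uses at most $N$ products. Define
\[
Y(x)=\max_{Q\in\mathcal Q}x(Q)+x(P)/K'.
\]
The variance of $g(P)/K'$ is at most $1$. By Lemma~\ref{lem:score}, Markov's inequality and the bound on $\sigma$, there are a number $y$ and an absolute constant $B\ge1$ such that
\[
\mathcal A=\Big\{v:\ y\le Y(v)\le y+B\sigma,\quad \|g\|_1\le BN,\quad \|v-\tfrac12\one\|_\infty\le\tfrac1{40}\Big\}
\]
has probability at least $p/2$.

Let $h=\sigma/K'$ and $M=\lceil BK'\rceil+8$. For an offset $\xi\in[0,2h]$ and $l\in[M]$, put
\[
y_l=y-\xi+lh,\qquad Y_l(x)=Y(x)+10h(-1)^l(x_2-x_1).
\]
Say that $x$ \emph{reaches step $l$} if $Y_l(x)>y_l$. Let $G(x)=\frac12+\frac l{2M}$ for the highest step $l$ reached, and let $G(x)=0$ if none is reached. Each $Y_l$ is convex, so $G$ is quasiconvex. Take $U$ as in \eqref{eq:lift}.

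For $i=1,2$ write $Z_i(x)=Y(x)+10hx_i$. The maximum of $Y_l(x_S)$ over assortments is $Z_1(x)$ for odd $l$ and $Z_2(x)$ for even $l$. It is attained by a set $Q\cup P\cup\{i\}$ of size $K'$.

\emph{Pairs of instances.} Let $\eps=\sqrt{K/T}$ and pair $v$ with $v'=e^\eps v$. The condition on $T$ makes both $N\eps/\sigma$ and $k\eps/h$ smaller than any prescribed constant. In particular, for $v\in\mathcal A$ we have $v'\in[0,1]^N$ and
\[
0.4k\eps\le Z_i(v')-Z_i(v)\le h/4\qquad(i=1,2).
\]
Let $\mathcal E$ consist of those $v\in\mathcal A$ for which $Z_2(v)\le y_l<Z_2(v')$ for some even $l\in[M]$. For $v\in\mathcal A$, the interval $[Z_2(v),Z_2(v'))$ lies in $[y+4h,\,y+B\sigma+6h]$. If $\xi$ is uniform, the interval therefore contains an even threshold with probability at least $0.2k\eps/h$. Fix $\xi$ so that
\begin{equation}\label{eq:mass}
\PP(\mathcal E)\ge ck\eps/h.
\end{equation}

Fix $v\in\mathcal E$ and its even index $l$. Since $|Z_1(v)-Z_2(v)|\le h/2$, we have
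\[
y_l-3h/4<Z_1(v)\le Z_1(v')\le y_l+3h/4.
\]
So the best reachable step is $l-1$ under $v$ and $l$ under $v'$. If $2\in S$, then $Y_{l-1}(v_S)\le Z_1(v)-4h<y_{l-1}$. If $2\notin S$, then $Y_l(v'_S)\le Z_2(v')-4h<y_l$. Thus serving product $2$ costs at least $1/(2M)$ under $v$, and omitting it costs at least $1/(2M)$ under $v'$.

\emph{Information.} First, any $S$ with $|S|<K'/4$ costs at least $1/2$ under $v$. Indeed, either $S$ contains no member of $\mathcal Q$, or it misses at least $K'-1-|S|\ge K'/4$ members of $P$. In both cases $Y(v_S)\le Y(v)-0.1$. As $\sigma$ is small, $v_S$ reaches no step.

Conditionally on a purchase, the choice has the same law under $v$ and $v'$. The log-odds of a purchase differ by $\eps$. Taylor's formula for the Bernoulli family thus bounds the one-step Kullback--Leibler divergence by $\eps^2/(2+2v(S))$. This is at most $5\eps^2/K'$ when $|S|\ge K'/4$. Smaller sets are served at most $2\reg(v)$ times in expectation. By the chain rule, the laws of the whole history satisfy
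\[
\mathrm{KL}(\PP_v\|\PP_{v'})\le\eps^2\big(5T/K'+\reg(v)\big).
\]
If $\reg(v)\le T/K'$, this is at most $18$. The Bretagnolle--Huber inequality states that $\PP_v(A)+\PP_{v'}(A^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $A$ \citep[Theorem 14.2]{LS}. Apply it to the event that product $2$ is served at least $T/2$ times. Whether or not $\reg(v)\le T/K'$, we obtain
\begin{equation}\label{eq:pair}
\reg(v)+\reg(v')\ge\min\Big\{\frac T{K'},\frac{e^{-18}T}{8M}\Big\}\ge\frac{cT}{K'}.
\end{equation}

\emph{Averaging.} Let $\pi$ be the density of $v$. On $\mathcal A$ the entries of $(v'-v)/\sigma$ lie in $[0,2\eps/\sigma]$, so
\[
\ln\frac{\pi(v)}{\pi(v')}\le\frac{2BN\eps}\sigma+\frac{2N\eps^2}{\sigma^2}\le1.
\]
The map $v\mapsto v'$ has Jacobian at least $1$. Hence $\int_{\mathcal E}\reg(v')\pi(v)\,dv\le e\,\sreg$. Integrating \eqref{eq:pair} over $\mathcal E$ and using \eqref{eq:mass} gives
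\[
(1+e)\,\sreg\ge c\,\frac{k\eps}h\cdot\frac T{K'}=c\,\frac{k\sqrt{KT}}\sigma.\qedhere
\]
\end{proof}

\section{Algorithms}

Our algorithm, \texttt{Certify}, serves an assortment for a long time only after establishing that it lies on the good side of its cliff. Products whose uncertainty prevents this are tested alone.

Let $z_0$ be the value of the empty assortment. A \emph{certificate} is a tuple $\Gamma=(z,S,a,b)$. Its \emph{level} $z\in(z_0,1]$ is a multiple of $1/T$, the set $S$ is an assortment, $a$ is a probability vector supported in $S$, and $b$ is a real number such that
\[
U(F(S,x))\ge z\quad\text{for all }x\in\R_+^N\text{ with }a\cdot x>b.
\]
Taking $x=0$ shows that $b\ge0$. We also allow the \emph{null certificate} $(z_0,\emptyset,0,-1)$. A certificate is \emph{valid} at $x\in\R^N$ if $a\cdot x>b$.

Order the finitely many pairs $(z,S)$ by level, breaking ties by a fixed order on assortments. The \emph{rank} of a certificate is the position of its pair. A \emph{top certificate at $x$} is one of highest rank among those valid at $x$.

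An \emph{episode} serves one assortment $S$ until a no-purchase occurs \citep{AAGZ}. Its expected length is at most $1+|S|$. The number of purchases of $j\in S$ is geometric with mean $v_j\le1$, as one sees by keeping only the outcomes $j$ and no-purchase. For $\delta\le1$ let $n(\delta)=\lceil CL/\delta^2\rceil$. Bernstein's inequality for subexponential variables gives the following fact.
\begin{quote}
$(\ast)$ Consider a weighted sum of independent such counts, with weights in $[0,1/n(\delta)]$ totaling at most $1$. It is within $\delta/2$ of its mean with probability at least $1-(NT)^{-3}$.
\end{quote}
The algorithm keeps an interval $[\tv_j-w_j,\tv_j]$ for each $v_j$. The routine $\mathtt{Measure}(S,\delta)$ runs $n(\delta)$ fresh episodes on $S$. For each $j\in S$ with $w_j>\delta$, it sets $\tv_j$ to the average count plus $\delta/2$ and sets $w_j=\delta$. Let $\eps_*$ be the largest power of two not exceeding $\min\{1,\sqrt{K/T}\}$.

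\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\texttt{Certify} (stopped after $T$ steps)}
$\tv\leftarrow\one$, $w\leftarrow\one$\;
\For{$\eps=1,\frac12,\frac14,\dots,\eps_*$}{
$(z,S,a,b)\leftarrow$ a top certificate at $\tv-2\eps\one$\;
\While{$a\cdot w>\eps$}{
Choose $j$ maximizing $a_jw_j$ subject to $w_j>\eps/2$\;
$\mathtt{Measure}(\{j\},w_j/2)$\;
$(z,S,a,b)\leftarrow$ a top certificate at $\tv-2\eps\one$\;
}
Accept $(z,S,a,b)$ and run $\mathtt{Measure}(S,\eps/4)$\;
}
Serve the last accepted assortment from now on\;
\end{algorithm}

\begin{theorem}\label{thm:small}
Under Assumptions~\ref{a:qc} and~\ref{a:bd}, for all profits, centers and $\sigma$, \texttt{Certify} has
\[
\sreg=\tO\big(K^{3/2}\sqrt T/\sigma+NK^2/\sigma^2\big).
\]
\end{theorem}

Appendix A improves the leading term when $K>\sqrt N$.

For the analysis, let $\rho(x)$, $f(x)$ and $S(x)$ be the rank, level and assortment of a top certificate at $x$. Define $\rho_{-j}$ and $f_{-j}$ likewise, using only certificates whose assortment omits $j$. These ranks and levels are nondecreasing and lower semicontinuous in $x$. The functions $\rho_{-j}$ and $f_{-j}$ do not depend on $x_j$. Put
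\[
\lambda=\sqrt{2\ln(2N)},\qquad I=\min\{K\lambda,\sqrt N\}/\sigma.
\]

The first lemma sharpens the Monotone Maximum lemma of \citet{XTZ}, replacing the orthant above $v$ by a halfspace.

\begin{lemma}\label{lem:sep}
For $v\in(0,1]^N$ and $s>0$, we have $\OPT(v)\le f(v+s\one)+1/T$.
\end{lemma}

\begin{proof}
Let $z$ be $\OPT(v)$ rounded down to a multiple of $1/T$. We may assume $z>z_0$. Let $S$ be a smallest optimal assortment, and identify $v_S$ with a point of $\R^S$. The convex set $\{x\in\R_+^S:U(F(S,x))<\OPT(v)\}$ omits $v_S$. By minimality, it contains $v_S-v_ie_i$ for every $i\in S$.

Choose a nonzero $a\in\R^S$ with $a\cdot x\le a\cdot v_S$ on this set. Then $a_iv_i\ge0$ for each $i$, so $a$ can be normalized to a probability vector. Now $(z,S,a,a\cdot v)$ is a certificate, and it is valid at $v+s\one$.
\end{proof}

\begin{lemma}[Cost of caution]\label{lem:infl}
For $s\ge0$ let $\Delta(s)=\big(\OPT(v)-1/T-f(v-s\one)\big)_+\,\mathbb I\{v\in[0,1]^N\}$. Then $\E\Delta(s)\le Is$.
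\end{lemma}

\begin{proof}
Let $\psi(s)=\E f(v+s\one)$. Differentiating the Gaussian density gives
\[
\sigma\psi'(s)=\E\Big[f(v+s\one)\sum_jg_j\Big]\le\sqrt N.
\]
In the $j$th summand we may replace $f$ by $f-f_{-j}$, since $f_{-j}(v+s\one)$ is independent of $g_j$. As $0\le f(x)-f_{-j}(x)\le\mathbb I\{j\in S(x)\}$, we also get $\sigma\psi'(s)\le K\,\E\max_j|g_j|\le K\lambda$. Hence $\psi'\le I$. Lemma~\ref{lem:sep} gives $\E\Delta(s)\le\psi(s')-\psi(-s)$ for all $s'>0$. Let $s'\downarrow0$.
\end{proof}

The next two lemmas show that few products need accurate tests. Define
\[
d_j(\eps)=\inf\big\{t\in\R:\ \rho(v-4\eps\one+te_j)>\rho_{-j}(v-2\eps\one)\big\}\in[-\infty,\infty].
\]

\begin{lemma}[Isolation]\label{lem:iso}
If $\delta\le\sigma/\lambda$, then $\sum_j\PP(0\le d_j(\eps)\le\delta)\le CK\lambda\delta/\sigma$. Consequently, for every $\delta>0$ the sum is at most $CK\lambda\delta/\sigma+N(\lambda\delta/\sigma)^2$.
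\end{lemma}

\begin{proof}
If $d_j<0$, then $\rho(v-2\eps\one)>\rho_{-j}(v-2\eps\one)$, so $j\in S(v-2\eps\one)$. Hence $\sum_j\PP(d_j<0)\le K$.

The number $t=g_j+d_j/\sigma$ depends only on the coordinates other than $j$. Condition on them and put $\beta=\delta/\sigma\le1/\lambda$. The event $d_j<0$ then has probability $\bar\Phi(t)$. The event $0\le d_j\le\delta$ has probability $\PP(t-\beta\le g_j\le t)$, which we bound in three cases.
\begin{itemize}
\item If $t\le1$, it is at most $\beta\le7\beta\bar\Phi(t)$.
\item If $1<t<\lambda+1$, it is at most $\beta e^{t\beta}\varphi(t)\le C\lambda\beta\bar\Phi(t)$.
\item If $t\ge\lambda+1$, it is at most $\beta\varphi(\lambda)\le\beta/N$.
\end{itemize}
Take expectations and sum over $j$. For $\delta>\sigma/\lambda$, use the trivial bound $N$.
\end{proof}

Suppose that all intervals so far are correct. The certificate accepted in phase $\eps$ satisfies $a\cdot w\le\eps$, and $v\le\tv\le v+w$. Therefore
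\begin{equation}\label{eq:acc}
\text{it is valid at $v-\eps\one$ and has rank at least $\rho(v-2\eps\one)$.}
\end{equation}

\begin{lemma}\label{lem:new}
Suppose that all intervals so far are correct, and let $S^-$ be the assortment accepted in phase $2\eps$. Let $(z,S,a,b)$ be a top certificate at $\tv-s\one$, where $0\le s\le2\eps$. Then every $j\notin S^-$ with $a_j>0$ satisfies
\[
0\le d_j(\eps)\le(a\cdot w+4\eps)/a_j.
\]
\end{lemma}

\begin{proof}
Applying \eqref{eq:acc} to phase $2\eps$ and using $j\notin S^-$ gives $\rho(v-4\eps\one)\le\rho_{-j}(v-2\eps\one)$. So $d_j\ge0$.

The given certificate has rank at least $\rho(v-2\eps\one)$. Its rank strictly exceeds $\rho_{-j}(v-2\eps\one)$, because $j\in S$ and a rank determines its assortment. It is valid at $\tv$, so $a\cdot v>b-a\cdot w$. Hence it is valid at $v-4\eps\one+te_j$ whenever $ta_j\ge a\cdot w+4\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
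We may assume $T\ge K$. The algorithm forms $O(NL)$ estimates. By $(\ast)$, the event that one is wrong contributes $O(1)$ to the regret. We therefore charge a block of episodes only when all earlier estimates are correct. Deducting $1/T$ from the regret of each of the $T$ steps costs another $1$. Our remaining charges are nonnegative, so we may let the blocks run past time $T$.

\emph{Accepted assortments.} By \eqref{eq:acc}, the assortment accepted in phase $\eps$ is charged at most $\Delta(2\eps)$ per step. By Lemma~\ref{lem:infl}, these assortments contribute at most
\begin{equation}\label{eq:main}
\sum_\eps(K+1)\,n(\eps/4)\cdot2I\eps+2TI\eps_*=\tO\big(I\sqrt{KT}\big).
\end{equation}

\emph{Single-product tests.} Suppose that $j$ is tested in phase $\eps$ when its width is $\omega$. Widths are powers of two, so $\omega\ge\eps$. There are no tests in the first phase. All members of the previous assortment $S^-$ have width at most $\eps/2$, so $j\notin S^-$.

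Coordinates of width at most $\eps/2$ contribute less than half of $a\cdot w$. Hence $a_j\omega\ge a\cdot w/(2K)$. Since $a\cdot w>\eps$, Lemma~\ref{lem:new} yields $0\le d_j(\eps)\le10K\omega$.

Each pair $(j,\omega)$ is tested at most once, at an expected cost of $O(L/\omega^2)$. By Lemma~\ref{lem:iso}, the tests in all phases down to a given $\eps_0$ cost at most
\begin{equation}\label{eq:tests}
C\sum_{\eps\ge\eps_0}\ \sum_{\omega\ge\eps}\frac L{\omega^2}\Big(\frac{K^2\lambda\omega}\sigma+\frac{NK^2\lambda^2\omega^2}{\sigma^2}\Big)
=\tO\Big(\frac{K^2}{\sigma\eps_0}+\frac{NK^2}{\sigma^2}\Big),
\end{equation}
where both sums run over powers of two up to $1$. Take $\eps_0=\eps_*$, and use $I\le K\lambda/\sigma$ in \eqref{eq:main}.
\end{proof}

\section{Examples of Risk Criteria}

\subsection{Value-at-risk}

The criterion $\mathrm{VaR}_\alpha(F)=\inf\{x:F([0,x])\ge\alpha\}$ satisfies both assumptions, since its sublevel sets have the form $\{F:F([0,x])\ge\alpha\}$. Our upper bounds thus hold for it uniformly in $\alpha\in(0,1]$.

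The perturbation cannot be omitted. Take $N=2$, $K=1$, $r_1=r_2=1$ and $\alpha=2/3$. A product has value $1$ if its parameter exceeds $1/2$, and value $0$ otherwise. The instances $(\frac12+\delta,\frac12-\delta)$ and $(\frac12-\delta,\frac12+\delta)$ become indistinguishable as $\delta\to0$. Hence every policy has $\sup_v\reg(v)\ge T/2$.

\subsection{A Criterion That Is Not Quasiconvex}

Quasiconvexity cannot simply be omitted either. Take $N=K=1$. Give the empty assortment the value $1/2$, and give $\{1\}$ the value $\lfloor v_1/\delta\rfloor\bmod2$ for $v_1>0$. Under every policy, the probability of serving the product at a given step is $T$-Lipschitz in $v_1$. As $\delta\to0$, the smoothed regret therefore tends to $\frac T4\PP(v_1\in[0,1])$, uniformly over policies.

\subsection{A Criterion That Defeats Optimism}

In each episode, \texttt{RiskAwareUCB} serves an assortment that is optimal for a vector $\tv\le\one$ of upper confidence bounds. We need two of its properties. First, $\tv_1$ is a function of three counters in $\{0,\dots,T\}$. Second, $\tv\ge v$ fails in episode $\ell$ with probability $O(1/\ell)$ \citep[Lemma 4.1]{AAGZ}.

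\begin{proposition}\label{prop:ucb}
Let $K\ge C$, $N\ge2^{12}K$, $u=\frac12\one$ and $\sigma\le c/\sqrt{\ln N}$. For distinct profits and some criterion satisfying both assumptions, \texttt{RiskAwareUCB} has $\sreg\ge cT$ whenever $CK\ln K\le T\le c(\sigma4^K/K)^{1/3}$.
\end{proposition}

\begin{proof}
Let $q=K-1$ and $M=4^q$. A random $q$-subset of $\{2,\dots,N\}$ meets a fixed one in at least $q/4$ elements with probability at most $2^q(q/(N-1))^{q/4}\le4^{-q}$. Greedy selection thus gives $q$-subsets $Q_1,\dots,Q_M$ whose pairwise intersections have size less than $q/4$. Say that $x$ reaches step $l$ if
\[
x_1+\frac{10}M\,x(Q_l)-10\sum_{i\notin Q_l\cup\{1\}}x_i>\frac{2l}M.
\]
Let $G(x)=l/M$ for the highest step reached, or $0$ if there is none. This function is quasiconvex, and we take $U$ as in \eqref{eq:lift}.

With probability at least $1/2$, all $v_i$ lie in $[0.4,1]$ and none of the $O(T^3)$ possible values of $\tv_1$ lies in $[v_1,v_1+12K/M]$. Fix such a $v$. Then $\OPT(v)\ge0.1$.

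Consider an episode with $\tv\ge v$. Let $S$ be served, and let $l$ be the highest step that $\tv_S$ reaches. Then $1\le l<M$, and no assortment reaches step $l+1$ under $\tv$. Hence
\[
\tv_1+\frac{4q}M-\frac2M\le\frac{2l}M<\tv_1+\frac{10}M|S\cap Q_l|.
\]
It follows that $|S\cap Q_l|\ge q/4$. For every $l'\ne l$, the set $S$ therefore contains a product outside $Q_{l'}\cup\{1\}$, and $v_S$ misses step $l'$. The left inequality and $\tv_1>v_1+12K/M$ show that $v_S$ misses step $l$ too. So $S$ has value $0$. The remaining episodes occupy $O(K\ln T)$ steps in expectation.
\end{proof}

\section{Conclusion}

On perturbed instances, quasiconvexity and boundedness suffice for square-root regret. The best possible coefficient of $\sqrt T$ is $\min\{K,\sqrt N\}\sqrt K/\sigma$, up to logarithms. The lower bound uses a criterion built for the given $N,K,\sigma,T$, and VaR itself may admit a smaller coefficient. The upper bounds are statistical: we do not bound the time needed to find a top certificate.

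\section*{Appendix A: Large Assortments}

The bound \eqref{eq:main} already has the right order for every $K$. When $K>\sqrt N$, only the single-product tests are too expensive. We stop them early and afterwards estimate a single linear form in $v$. This suffices because the certificates still in contention usually have almost the same vector $a$.

\begin{theorem}\label{thm:large}
Under Assumptions~\ref{a:qc} and~\ref{a:bd}, some policy that knows neither $u$ nor $\sigma$ has
\[
\sreg=\tO\big(\sqrt{NKT}/\sigma+N^4T^{1/3}/\sigma^2\big).
\]
\end{theorem}

We first prove a fact about convex functions of one variable.

\begin{lemma}\label{lem:kink}
Let $m:\R\to\R$ be the supremum of a family of affine functions with slopes in $[0,1]$. Let $\delta,\theta>0$ and $0<\kappa\le1$. Call $t$ bad if two members of the family exceed $m(t)-\delta$ at $t$ and have slopes $p<q$ with $q-p>\max\{\kappa p,\theta\}$. Then the bad set has Lebesgue measure at most $40\delta/(\kappa\theta)$.
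\end{lemma}

\begin{proof}
Put $s_0=0$, $\gamma_i=(\kappa s_i+\theta)/4$ and $s_{i+1}=s_i+\gamma_i$. Then $\gamma_i=\frac\theta4(1+\kappa/4)^i$. Assign to a bad point the index $i$ with $s_i\le p<s_{i+1}$. Its slopes satisfy $q-p>2\gamma_i$.

Let $t<t'$ be bad points with the same index. Compare the function of larger slope $q$ at $t$ with the function of smaller slope $p'$ at $t'$. Near-optimality at the two points gives $(q-p')(t'-t)\le2\delta$, while $q-p'>\gamma_i$. So the points of index $i$ have diameter at most $2\delta/\gamma_i$. Summing the geometric series proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Theorem~\ref{thm:small} covers $N=1$, and the bound is trivial for $T\le N^6$. Assume $N\ge2$ and $T>N^6$. Let $\eps_0$ and $\eta$ be $K/\sqrt T$ and $N^{-3/2}T^{-1/6}$, respectively, rounded down to powers of two. Then $\eps_*\le\eps_0\le1/4$.

\emph{The policy.}
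\begin{enumerate}
\item Run $\mathtt{Measure}(\{j\},\eta)$ for every $j$. Starting from these intervals, run the phases of \texttt{Certify} down to $2\eps_0$. Let $\Gamma^-$ be the last accepted certificate, with level $z^-$ and assortment $S^-$.
\item Run lines 3--7 of \texttt{Certify} with $\eps=\eps_0$, but take top certificates at $\tv$ itself. Let $\Gamma^+$ be the result and let $a$ be its vector. Freeze $\tv$ and $w$, so that $a\cdot w\le\eps_0$ and $w\le\eta\one$. Put $D=a\cdot(\tv-v)$. Call a certificate with vector $a'$ \emph{aligned} if $\sum_j|a'_j-a_j|w_j\le\eps_*$.
\item For each $j\notin S^-$, run $\lceil a_jn(\eps_*)\rceil$ episodes on $\{j\}$. By $(\ast)$, this estimates $\sum_{j\notin S^-}a_jv_j$ to within $\eps_*$.
\item Set $\widehat D=0$ and do the following for $\eps=\eps_0,\eps_0/2,\dots,\eps_*$. Choose a certificate of highest level from $\Gamma^-$ and the aligned certificates $(z',S',a',b')$ that satisfy
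\begin{equation}\label{eq:qual}
a'\cdot\tv-\widehat D-5\eps>b'.
\end{equation}
Run $n(\eps)$ episodes on its assortment $S$, and use them to estimate $\sum_{j\in S}a_j(\tv_j-v_j)$. Estimate the rest of $D$ from step 3 if $\Gamma^-$ was chosen, and by $0$ otherwise. Let $\widehat D$ be the sum of the two estimates. After the last phase, keep serving the last assortment.
\end{enumerate}
We charge regret as in the proof of Theorem~\ref{thm:small}, so we may take all earlier estimates to be correct.

\emph{Steps 1--3.} The initial measurements cost $\tO(N/\eta^2)=\tO(N^4T^{1/3})$. Lemma~\ref{lem:new} allows $s=0$, so \eqref{eq:tests} also covers step 2. By \eqref{eq:main} and \eqref{eq:tests}, the rest of steps 1 and 2 costs
\[
\tO\big(I\sqrt{KT}+K\sqrt T/\sigma+NK^2/\sigma^2\big).
\]

Let $\beta=\sum_{j\notin S^-}a_j$, taken to be zero if $v\notin[0,1]^N$ or an earlier estimate is wrong. By Lemma~\ref{lem:new}, every $j\notin S^-$ with $a_j\ge t>0$ has $0\le d_j(\eps_0)\le5\eps_0/t$. There are at most $K$ such products. With $t_0=\min\{1,5\lambda\eps_0/\sigma\}$, Lemma~\ref{lem:iso} gives
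\[
\E\beta\le Kt_0+\int_{t_0}^1\frac{CK\lambda\eps_0}{\sigma t}\,dt=\tO(K\eps_0/\sigma).
\]
So step 3 costs $O(K+n(\eps_*)\E\beta)=\tO(K\sqrt T/\sigma)$.

\emph{Accuracy in step 4.} We claim that $|\widehat D-D|\le4\eps$ at the start of phase $\eps$. Initially this holds because $0\le D\le\eps_0$. During phase $\eps$, the part of $D$ on $S$ is estimated to within $\eps$. The remaining part is estimated to within $\eps_*$. This follows from step 3 if $\Gamma^-$ was chosen, and otherwise from alignment, since $a'$ vanishes outside $S$. The new error is at most $2\eps$, which proves the claim.

An aligned certificate has $|a'\cdot v-(a'\cdot\tv-D)|\le\eps_*$. Hence \eqref{eq:qual} implies validity at $v$. Conversely, every non-null aligned certificate valid at $v-10\eps\one$ satisfies \eqref{eq:qual}.

\emph{Loss from unaligned certificates.} For $z\in(z_0,1]$, let $m_z(x)$ be the supremum of $a'\cdot x-b'$ over certificates of level at least $z$. We ignore those $z$ for which there is no such certificate. The function $m_z$ is finite because $b'\ge0$, and $m_z(x+s\one)=m_z(x)+s$. Put
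\[
\delta=5\eps_0,\qquad\kappa=\frac{\eps_*}{2K\eps_0},\qquad\theta=\frac{\eps_*}{2K\eta}.
\]
Let $\mathcal B_z$ be the set of $x$ that are bad for $m_z$, in the sense of Lemma~\ref{lem:kink}, along at least one coordinate line through $x$. This set is open and invariant under translation by multiples of $\one$. Conditioning on all coordinates but one gives $\PP(v\in\mathcal B_z)\le CN\eps_0/(\kappa\theta\sigma)$.

The average of the coordinates of $v$ has density at most $\sqrt N/\sigma$. It is independent of the projection of $v$ onto $\one^\perp$, and that projection determines whether $v\in\mathcal B_z$. Let $\Lambda(v)$ be the Lebesgue measure of $\{z:v\in\mathcal B_z,\ 0<m_z(v)\le4\eps_0\}$. Integrating over $z$, we obtain
\begin{equation}\label{eq:amb}
T\,\E\Lambda(v)\le T\cdot\frac{4\eps_0\sqrt N}\sigma\cdot\frac{CN\eps_0}{\kappa\theta\sigma}
\le\frac{CN^{3/2}K^4\eta\sqrt T}{\sigma^2}\le\frac{CN^4T^{1/3}}{\sigma^2}.
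\end{equation}

We show that the assortment served in phase $\eps$ of step 4 has value at least $f(v-10\eps\one)-\Lambda(v)$. Its value is always at least $z^-$. Let $\Gamma'=(z',S',a',b')$ be a top certificate at $v-10\eps\one$. If $z'\le z^-$ or $\Gamma'$ is aligned, the value is at least $z'$.

Otherwise, take any $z\in(z^-,z']$. By \eqref{eq:acc}, $z>f(v-4\eps_0\one)$, so $m_z(v)\le4\eps_0$. Both $\Gamma'$ and $\Gamma^+$ have level at least $z$. At $v$, the affine function of $\Gamma'$ is positive and that of $\Gamma^+$ exceeds $-\eps_0$. Hence $m_z(v)>0$, and both functions exceed $m_z(v)-\delta$.

Since $\Gamma'$ is not aligned and $a'-a$ has at most $2K$ nonzero entries, some $j$ has $|a'_j-a_j|w_j>\eps_*/(2K)$. Using $w_j\le\eta$ and $a_jw_j\le\eps_0$, we get $|a'_j-a_j|>\max\{\kappa a_j,\theta\}$. Thus $v\in\mathcal B_z$. It follows that $z'-z^-\le\Lambda(v)$, as required.

Each time step in phase $\eps$ is therefore charged at most $\Delta(10\eps)+\Lambda(v)$. The first term totals $\tO(I\sqrt{KT})$, as in \eqref{eq:main}. We charge the second only on the $T$ actual steps, where \eqref{eq:amb} bounds it. Since $I\le\sqrt N/\sigma$ and $K\le\sqrt{NK}$, the theorem follows.
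\end{proof}

\end{document}
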